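# Balanced Partitioning of Bounded-Degree Trees: The Price of Exact Balance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well one can approximate the minimum number of edges whose removal divides an $n$-vertex tree into $k$ parts of exactly equal size. The tree is unweighted and has maximum degree at most $\Delta$, and $k$ is part of the input.

Andreev and Räcke proved that exact balance admits no finite approximation ratio on general graphs unless P = NP. On bounded-degree trees, an algorithm of MacGregor from 1978 achieves ratio $O(\Delta\log_\Delta n)$. The best lower bound was APX-hardness for $\Delta=7$, due to Feldmann and Foschini.

We show that MacGregor's ratio is optimal up to an absolute constant for every fixed $\Delta\ge3$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$ (see Theorem 12). Assuming only P ≠ NP, we prove a lower bound of $\Omega(\log n/\log\log n)$, already for maximum degree three.

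## 1 Introduction

A computation that is spread over $k$ processors should give each of them the same load and cause little communication. In the $(k,\nu)$-balanced partitioning problem, accordingly, one divides the vertices of a graph into $k$ parts of size at most $\nu n/k$ and pays for the edges between parts.

Andreev and Räcke [AR06] found a sharp difference between $\nu>1$ and $\nu=1$. For every constant $\varepsilon>0$, they compute a $(k,1+\varepsilon)$-balanced partitioning whose cost is within a polylogarithmic factor of the best exactly balanced one. For $\varepsilon=0$ they rule out every finite factor, unless P = NP. Their hard instances are disjoint unions of cliques, on which the optimum may be zero. This leaves open how much the imbalance matters for simple connected graphs.

Unweighted trees of bounded degree are the first case to examine. For constant $\varepsilon>0$ one can match the cost of the exactly balanced optimum [FF15]. For $\varepsilon=0$ the approximability was only known to lie between a constant and $O(\log n)$. We prove the following.

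* Unless P = NP, polynomial time algorithms have ratio $\Omega(\log n/\log\log n)$ on trees of maximum degree three (Theorem 4).
* Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, the best ratio is $\Theta(\Delta\log_\Delta n)$ for every fixed $\Delta\geq 3$, with constants independent of $\Delta$ (Theorem 12).

Andreev and Räcke also ask how far the dependence on $1/\varepsilon$ can be reduced in the running time and in the ratio. Under the second assumption, we show that a running time polynomial in $n$ and $1/\varepsilon$ forces a ratio logarithmic in $1/\varepsilon$ on these trees, and that this ratio can be attained (Corollary 13).

The obstacle to a lower bound is that a bounded-degree tree contains nothing indivisible. A gadget representing a number in a packing problem can be broken into small pieces with a constant number of cuts, and our reductions must withstand up to logarithmically many cuts per gadget. We therefore build each gadget from many identical *bricks*, whose size encodes the name of the gadget. Separating the bricks is cheap. However, a part that mixes bricks with different names has the wrong size in many digit positions, and correcting these digits takes many cuts.

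### 1.1 Related Work

Feldmann and Foschini [FF15] improved the ratio of [AR06] to $O(\log n)$, and to $1$ on trees, in time polynomial for each fixed $\varepsilon>0$. For exact balance they proved that trees of unbounded degree are NP-hard to approximate within $n^{a}$, for every $a<1$. They also proved APX-hardness for trees of maximum degree seven. The latter is the closest earlier result, and we know of no subsequent improvement.

Feldmann [Fel13] gave polynomial lower bounds on the ratio for algorithms running in time polynomial in $n$ and $1/\varepsilon$. They apply to solid grids and to trees of unbounded degree, where gadgets can be made expensive to cut. A recent preprint of Bonnet [Bon26] excludes every constant ratio for Minimum Bisection on cubic graphs, unless P = NP. Bisection is solvable in polynomial time on trees, so that hardness has a different source.

On the algorithmic side, MacGregor [Mac78] obtains ratio $O(\Delta\log_\Delta n)$ on trees. Fernandes, Schmidt and Taraz [FST17] obtain a constant ratio on bounded-degree trees of linear diameter.

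Our starting point combines Petrank's gap theorem for three-dimensional matching [Pet94] with the marked and unmarked copies in Garey and Johnson's reduction to 4-Partition [GJ79]. Forcing numbers to be equal through their sum and their sum of squares is Behrend's idea [Beh46]. Bounding a cut through the digits of the size of one side is the classical argument for the bisection width of complete ternary trees.

### 1.2 Basic Notations and Definitions

All graphs are unweighted, and $k$ divides $n$. Parts need not be connected, and may be empty when $\nu>1$. The number of edges cut by a partitioning $\Pi$ is $\mathrm{cost}(\Pi)$, and $\mathrm{OPT}_k$ is a cheapest $(k,1)$-balanced partitioning. We write $b(S)$ for the number of edges leaving a vertex set $S$, so that $\sum_{S\in\Pi}b(S)=2\,\mathrm{cost}(\Pi)$. The distance from a real number $x$ to the nearest integer is $\|x\|$.

All our trees have the same form. Fix a power of two $B\ge2$. An *even tree* consists of a root and up to $B$ even subtrees, obtained by dividing the other vertices into $B$ groups whose sizes differ by at most one. A *bead* of size $B^e$ consists of a vertex, called its *handle*, joined to the root of an even tree on $B^e-1$ vertices. For $e=0$ it is the handle alone.

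A *necklace* is a sequence of beads whose handles are joined in a path, the *backbone*. It is a tree of maximum degree at most $B+1$. A set $S$ *holds* a bead if it contains the handle.

**Lemma 1** *For a vertex set $S$ of a necklace, $|S|$ equals the total size of the beads held by $S$, plus one term $\pm(B^e-\rho)$, with $e\ge0$ and $\rho\in\{0,1,2\}$, for each non-backbone edge leaving $S$.*

**Proof.** Root each bead at its handle. The indicator of $S$ at a vertex is its value at the handle plus its changes along the path to that vertex. Summing over all vertices, each non-backbone edge leaving $S$ contributes plus or minus the size of the subtree below it.

If an even tree has between $B^e-2$ and $B^e$ vertices, each child subtree has between $\lfloor(B^e-3)/B\rfloor\ge B^{e-1}-2$ and $B^{e-1}$ vertices. By induction, all subtree sizes have the stated form. ■

## 2 Hardness Results for Trees of Degree Three

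Both of our reductions start from the following problem.

**Definition 2** *A* quadruple system *has four disjoint classes $I_0,\dots,I_3$, each with $k$ items numbered $1,\dots,k$, and five* tests. *A test names two different classes, its first and its second. It gives their items labels in $\{1,\dots,k\}$ so that both classes receive the same multiset of labels.*

*A quadruple with one item from each class is* legal *if, in every test, its two labelled items have equal labels. The system is* perfect *if it has $k$ disjoint legal quadruples. It is* $\gamma$-deficient *if every family of disjoint legal quadruples has size at most $(1-\gamma)k$.*

**Lemma 3** *For some constant $\gamma>0$, it is NP-hard to distinguish perfect systems from $\gamma$-deficient ones.*

**Proof.** Consider three-dimensional matching with three ground sets of size $N$, where each element lies in at most three triples. Petrank [Pet94] proved that, for some $\gamma_0>0$, it is NP-hard to distinguish instances with a matching of size $N$ from instances whose matchings all have size at most $(1-\gamma_0)N$. We may assume that each element lies in some triple. Let $k\le3N$ be the number of triples.

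Let $I_0$ be the set of triples. For $r=1,2,3$, the class $I_r$ contains one copy of each element of the $r$-th ground set for every triple containing that element. One copy of each element is marked. Three tests compare the entries of a triple with the elements from $I_1,I_2,I_3$. The other two tests compare the marking in $I_1$ with the markings in $I_2$ and $I_3$.

Given a perfect matching, we combine its triples with the marked copies and the other triples with the unmarked copies. This gives $k$ disjoint legal quadruples. Conversely, among disjoint legal quadruples the marked ones form a matching, and at most $k-N$ are unmarked. So $\gamma=\gamma_0/3$ works. ■

We fix this $\gamma$ and assume throughout that $k$ is sufficiently large.

**Theorem 4** *There is a constant $\kappa>0$ such that it is NP-hard to approximate $(k,1)$-balanced partitioning within $\kappa\log n/\log\log n$ on trees of maximum degree three.*

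**Proof.** Let $B=2$, let $Q$ be the least prime with $Q\ge\log_2k$, and put $L=2\lceil\log k/\log Q\rceil\le Q$. Evaluating polynomials of degree less than $L/2$ over $\mathbb F_Q$ gives Reed–Solomon codewords $C(1),\dots,C(k)\in\{0,\dots,Q-1\}^L$. Any two agree in fewer than $L/2$ positions. Put $R=Q^2$, and let $D$ be the least power of two with $D\ge8Q^7$.

For each *block* $j\in\{0,\dots,L-1\}$ there are 21 *counters*, numbered $h=1,\dots,21$: four for each class and one for each test. Each item is represented by $R$ identical *bricks* and one *anchor*. For item $i\in I_r$, its *symbol* in block $j$ is $x=C(i)_j$. Its entries in the four counters of class $r$, and the targets of these counters, are as follows.

| | first | second | third | fourth |
|---|---|---|---|---|
| brick | $0$ | $1$ | $x$ | $x^2$ |
| anchor | $1$ | $0$ | $R(Q-x)$ | $R(Q^2-x^2)$ |
| target | $1$ | $R$ | $RQ$ | $RQ^2$ |

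The counter of a test has target $RQ$. If the test gives the item label $u$, the brick's entry is $C(u)_j$ when $I_r$ is the first class, and $Q-C(u)_j$ when it is the second. All other entries are zero.

A brick or anchor is a sequence of $L$ *segments*, one per block. Segment $j$ has as many beads of size $D^{22j+h}$ as the entry in counter $h$ of block $j$. We concatenate all bricks and anchors, item by item, into one necklace.

Let $s$ be the sum of all targets, each weighted by its $D^{22j+h}$. The two classes of each test have equal multisets of labels, so every counter sums to $k$ times its target. Hence $n=ks$. Moreover $k\le n\le kD^{22L}=k^{O(1)}$, so the reduction is polynomial and $L=\Theta(\log n/\log\log n)$.

A legal quadruple meets every target. If the system is perfect, we therefore only need to cut between items, and $\mathrm{cost}(\mathrm{OPT}_k)<4k$.

For the converse, call a set *light* if it holds the first beads of at most $Q^3$ bricks and anchors.

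**Claim 5** *Let $S$ be light, with $|S|=s$ and $b(S)<L/2$. Then there is a legal quadruple such that, for each of its items, $S$ holds all beads of more than $R/2$ bricks.*

**Proof.** Write $b=b(S)$. A brick or anchor of which $S$ holds some but not all beads contains a backbone edge leaving $S$. There are at most $b$ of these, so $S$ holds beads from at most $2Q^3$ bricks and anchors. Let $y_{j,h}$ be the number of held beads of size $D^{22j+h}$, minus the target. All entries and targets are at most $Q^4$, so $|y_{j,h}|\le2Q^7\le D/4$. By Lemma 1,

$$0=\sum_{j,h}y_{j,h}D^{22j+h}+\sum\pm(2^e-\rho),\tag{1}$$

where the last sum has one term for each non-backbone edge leaving $S$.

Such an edge *spoils* block $j$ if its term satisfies $D^{22j}\le2^e<D^{22(j+1)}$. A backbone edge leaving $S$ spoils block $j$ if it lies inside a segment of that block. Each edge spoils at most one block, so more than $L/2$ blocks are unspoiled.

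Fix an unspoiled block $j$. In (1), the powers belonging to higher blocks are multiples of $D^{22(j+1)}$. The powers belonging to lower blocks, together with all remainders $\rho$, sum to $y_{j,0}D^{22j}$ for a real number $y_{j,0}$ with $|y_{j,0}|\le1+3b\le D/4$. Thus $\sum_{h=0}^{21}y_{j,h}D^h$ is an integer multiple of $D^{22}$. Its absolute value is less than $D^{22}$, so it is zero. Its first nonzero coefficient would then be a multiple of $D$, which is impossible. So every counter of block $j$ meets its target.

Each segment of this block is held entirely or not at all. For each class, $S$ therefore holds exactly one anchor segment, with some symbol $x$, and exactly $R$ brick segments, with symbols $x_1,\dots,x_R$. The third and fourth counters give $\sum x_t=Rx$ and $\sum x_t^2=Rx^2$. Hence $\sum(x_t-x)^2=0$, and all these symbols are equal.

Call a brick *whole* if $S$ holds all its beads. Each class $I_r$ has at least $R-b>R/2$ whole bricks. Their symbols agree in more than $L/2$ blocks, so they all belong to one item $i_r$.

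Consider a test that gives labels $u,u'$ to its two items among $i_0,\dots,i_3$. In an unspoiled block $j$, its counter is a sum over $2R$ brick segments with entries in $[0,Q]$. At most $b$ of them come from bricks that are not whole. Consequently

$$\bigl|RQ-R\,(C(u)_j+Q-C(u')_j)\bigr|\le bQ<R,$$

and $C(u)_j=C(u')_j$. This holds in more than $L/2$ blocks, so $u=u'$. ■

Suppose the system is $\gamma$-deficient, and take any $(k,1)$-balanced partitioning. The quadruples that Claim 5 yields for different parts are disjoint, so the claim applies to at most $(1-\gamma)k$ parts. At most $4k(R+1)/Q^3\le\gamma k/2$ parts are not light. Hence at least $\gamma k/2$ parts have $b(S)\ge L/2$, and the cost is at least $\gamma kL/8$. The two cases differ by a factor greater than $\gamma L/32$. ■

## 3 Construction and Analysis for the Tight Bound

The proof above loses a factor of $\log\log n$ because one edge can spoil a whole block of digits. We now make a block resist a number of cuts proportional to its length.

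### 3.1 Fractional assignments

A part may take any fraction of the bricks of an item. We first turn the quadruple system into a problem that stays hard when items can be divided.

Choose codewords $C(1),\dots,C(k)\in\{0,1\}^L$ of pairwise distance at least $L/4$, now with $L=\lceil8\ln k\rceil$. A greedy choice finds them in polynomial time, since a Hamming ball of radius $L/4$ has at most $2^Le^{-L/8}$ points.

Put $d=13L$. We define a target $\tau\in\{1,2\}^d$ and, for each item $i$, vectors $a_i\in\{0,1,2\}^d$ and $f_i\in\{0,1\}^d$. The coordinates form 13 groups of length $L$. At the $j$-th coordinate of a group the entries are as follows, and unspecified entries are zero.

* *Mass group of class $r$.* The target is $1$. For $i\in I_r$, the entry of $a_i$ is $1$.
* *Name group of class $r$.* The target is $2$. For $i\in I_r$, the entries of $a_i$ and $f_i$ are $2C(i)_j$ and $1-C(i)_j$.
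* *Group of a test.* The target is $1$. For an item $i$ with label $u$, the entry of $a_i$ is $C(u)_j$ in the first class and $1-C(u)_j$ in the second.

The vectors $a_i+2f_i$ sum to $\tau$ over any legal quadruple, and to $k\tau$ over all items. For nonnegative item weights $\lambda=(\lambda_i)$, define the *defect*

$$\mathrm{def}(\lambda)=\sum_{c=0}^{d-1}\Bigl\|\tfrac12\Bigl(\sum_i\lambda_ia_{i,c}-\tau_c\Bigr)\Bigr\|.$$

**Lemma 6** *Let $\eta=\gamma/6500$, and let the system be $\gamma$-deficient. If $\lambda^1,\dots,\lambda^k\ge0$ satisfy $\sum_t\lambda^t_i=1$ for every item $i$, then $\sum_t\mathrm{def}(\lambda^t)\ge\eta kd$.*

**Proof.** Suppose the sum is smaller. Let $\mu_r^t=\sum_{i\in I_r}\lambda_i^t$. The mass groups give

$$\sum_r\max\{0,1-\mu_r^t\}\le2\,\mathrm{def}(\lambda^t)/L.$$

Since $\sum_t\mu_r^t=k$, it follows that $\sum_{t,r}|\mu_r^t-1|\le4\sum_t\mathrm{def}(\lambda^t)/L$. The numbers

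$$u_t=\mathrm{def}(\lambda^t)/L+\sum_r|\mu_r^t-1|$$

therefore sum to less than $65\eta k=\gamma k/100$. So more than $(1-\gamma)k$ indices have $u_t<1/100$.

Fix such an index $t$. Rescale $\lambda^t$ on each class to obtain a vector $\lambda$ with total weight one on each class. This moves the vector by $\sum_r|\mu_r^t-1|$ in $\ell_1$-distance, and it changes each term of the defect by at most that amount. Hence each group contributes at most $Lu_t<L/100$ to $\mathrm{def}(\lambda)$.

In the name group of class $r$, coordinate $j$ contributes $\|\pi_j\|\ge\pi_j(1-\pi_j)$, where $\pi_j=\sum_{i\in I_r}\lambda_iC(i)_j$. Draw two items of $I_r$ independently according to $\lambda$. Computing the expected distance of their codewords gives

$$\frac L4\Bigl(1-\sum_{i\in I_r}\lambda_i^2\Bigr)\le\sum_j2\pi_j(1-\pi_j)<\frac L{50}.$$

So some item $i_r\in I_r$ has $\lambda_{i_r}>0.92$, and in particular $\lambda^t_{i_r}>1/2$.

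Suppose $(i_0,\dots,i_3)$ fails a test. In at least $L/4$ coordinates of that test's group, the entries of the quadruple sum to $0$ or $2$. The $\lambda$-weighted sum differs from this by at most $0.16$, so each such coordinate contributes at least $0.42$. The group then contributes more than $L/100$, a contradiction. Thus the quadruple is legal.

Since $\lambda^t_{i_r}>1/2$, the quadruples for different $t$ are disjoint. There are more than $(1-\gamma)k$ of them, contrary to deficiency. ■

### 3.2 A robust digit pattern

We will represent a coordinate by a number $\sum_{p\in P}D^p$. Taking $y$ copies of it should produce many incorrect digits whenever $y$ is far from a multiple of $R$. Cuts on the backbone let the number of copies vary with the position $p$, and the pattern $P$ has to withstand this.

Let $B\geq2$ be a power of two. Let $D=B^w$ with $w\ge3$, let $R=D^q$ with $q\ge1$, and put $\ell=256\log_2R$. For $P\subseteq\{0,\dots,\ell-1\}$ and $y\in\mathbb Z^P$, define

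$$\sigma_p(y)=\frac1R\sum_{p'\in P,\ p'\ge p}y_{p'}D^{p'-p},\qquad \Psi(y)=\sum_{p=0}^{\ell-1}\|\sigma_p(y)\|.$$

Let $\mathrm{var}(y)$ be the sum of $|y_p-y_{p'}|$ over consecutive elements $p,p'$ of $P$.

**Lemma 7** *In deterministic time $R^{O(1)}$ one can find a nonempty $P$ such that every $y\in\mathbb Z^P$ satisfies*

$$\Psi(y)\ \ge\ \frac\ell8\min_{p\in P}\|y_p/R\|-\frac{16\,\mathrm{var}(y)}B-\frac{3\ell B}D .$$

**Proof.** Call an integer sequence $v=(v_0,\dots,v_{\ell-1})$ *smooth* if its consecutive differences are multiples of $B$ whose absolute values sum to at most $B\ell/256$. Given $P$, call a position $p\in\{0,\dots,\ell-1\}$ *visible* for $v$ if

$$\|\sigma_p(v|_P)\|\ge\tfrac12\|v_p/R\|.$$

We look for a set $P$ under which every smooth sequence has at least $\ell/4$ visible positions.

Visibility depends only on $v$ modulo $R$, so we may assume $0\le v_0<R$. After division by $B$, the positive and negative parts of the differences are at most $2\ell$ nonnegative integers with sum at most $\ell/256$. The number of sequences to consider is therefore at most

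$$R\binom{2\ell+\ell/256}{\ell/256}\le(1026\,e)^{\ell/256}\le e^{\ell/32}.$$

Fix $v$. Include each position in $P$ independently with probability $1/2$, deciding in decreasing order. Once all positions above $p$ are decided, $\sigma_p$ has two equally likely values, which differ by $v_p/R$. At least one of them makes $p$ visible. So the number of visible positions stochastically dominates a binomial variable with parameters $\ell$ and $1/2$. By Hoeffding's inequality it is less than $\ell/4$ with probability at most $e^{-\ell/8}$.

A union bound shows that the desired $P$ exists. Exhaustive search finds it in time $2^{O(\ell)}=R^{O(1)}$. It is nonempty because the constant sequence $R/2$ has a visible position.

Now take any $y\in\mathbb Z^P$. If $\mathrm{var}(y)>B\ell/256$, the claimed lower bound is negative. Otherwise put $v_p=B\lfloor(y_p+\zeta)/B\rfloor$ for $p\in P$, with $\zeta$ uniform in $\{0,\dots,B-1\}$. This rounding preserves order and has expectation $y_p$, so the expected variation of $v$ is $\mathrm{var}(y)$. Fix a value of $\zeta$ for which the variation is at most $\mathrm{var}(y)$. Extend $v$ to all positions by repeating neighboring values. The result is smooth, and $|v_p-y_p|\le B$ on $P$. Hence

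$$\Psi(v|_P)\ge\frac\ell8\Bigl(\min_{p\in P}\|y_p/R\|-\frac BR\Bigr).$$

Changing one entry by $1$ changes $\Psi$ by at most $\sum_{j\ge1}D^{-j}=1/(D-1)$, because $R$ is a power of $D$. So $\Psi(y)\ge\Psi(v|_P)-\ell B/(D-1)$. The two error terms sum to at most $3\ell B/D$. ■

### 3.3 The tree

Given $\Delta\ge3$, let $B$ be the largest power of two with $B\le\Delta-1$, so that $B\ge\Delta/2$. Fix an absolute constant $w\ge3$ with $6\cdot2^{1-w}\le\eta/16$, and put $D=B^w$. Let $R\ge D$ be the least power of $D$ with $R\ge256\,Bd\log_2R$. Take $\ell$ and $P$ from Section 3.2, and put $m=d\ell$. These choices ensure

$$R\ge Bm\qquad\text{and}\qquad 6B/D\le\eta/16.\tag{2}$$

For a coordinate $c\in\{0,\dots,d-1\}$, a *$c$-string* is a sequence of beads of sizes $D^{2c\ell+p}$, $p\in P$, in increasing order. Let $g_c$ be its total size. Item $i$ is represented by

* $R/2$ *bricks*, each a concatenation of $a_{i,c}$ copies of the $c$-string for every $c$; and
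* *filler beads*, one of size $R\,D^{2c\ell+p}$ for each $c$ with $f_{i,c}=1$ and each $p\in P$.

Every brick is nonempty because of the mass groups. We concatenate the items into a necklace, which has maximum degree at most $\Delta$.

Item $i$ has $\frac R2\sum_c(a_{i,c}+2f_{i,c})g_c$ vertices. Thus $n=ks$, where $s=\frac R2\sum_c\tau_cg_c$, and every legal quadruple has exactly $s$ vertices.

**Lemma 8** *If the system is perfect, then $\mathrm{cost}(\mathrm{OPT}_k)<4k$. If it is $\gamma$-deficient, then $\mathrm{cost}(\mathrm{OPT}_k)\ge\eta Bkm/640$.*

**Proof.** In the first case it suffices to cut the $4k-1$ edges between items.

For the second case, let $\Pi$ be a $(k,1)$-balanced partitioning and fix $S\in\Pi$. Let $F(S)$ be the number of filler beads that $S$ holds. For $p\in P$, let $z_{c,p}$ be the number of $c$-strings whose bead at position $p$ is held by $S$. Put

$$y_{c,p}=z_{c,p}-\frac R2\tau_c,\qquad X=\sum_{c}\sum_{p\in P}y_{c,p}D^{2c\ell+p},\qquad Y(S)=\frac1R\sum_{c}\sum_{p\in P}|y_{c,p}|.$$

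Finally, let $\lambda^S_i$ be the fraction of the bricks of item $i$ whose first bead is held by $S$.

We measure how hard an integer $x$ is to cancel by

$$\Phi(x)=\sum_{j\ge1}\|x/D^j\|.$$

This function is symmetric and subadditive. The next two claims bound $\Phi(X)$ from both sides.

**Claim 9** $\displaystyle \Phi(X)\le\frac{F(S)}{D-1}+\frac{3\,b(S)}B.$

**Proof.** Since $|S|=s$, Lemma 1 shows that $-X$ is the total size of the held filler beads plus at most $b(S)$ terms $\pm(B^e-\rho)$. The size of a filler bead is a power of $D$, and $\Phi(D^e)=1/(D-1)$ for every $e\ge0$. The nonzero terms of $\Phi(B^e)$ form a geometric series with ratio $1/D$ and first term at most $1/B$. Hence

$$\Phi(B^e-\rho)\le\frac2B+\frac2{D-1}\le\frac3B,$$

and subadditivity gives the claim. ■

**Claim 10** $\displaystyle \Phi(X)\ge\frac\ell8\,\mathrm{def}(\lambda^S)-\frac{17\,b(S)}B-\frac{3mB}D-\frac{Y(S)}{D-1}.$

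**Proof.** Write $y_c=(y_{c,p})_{p\in P}$. In $\Phi(X)$, keep only the distinct terms $\|X/(R\,D^{2c\ell+p})\|$ with $0\le c<d$ and $0\le p<\ell$.

Consider one such quotient. The summands of $X$ with coordinate $c'>c$ contribute integers, since $q\le\ell$. Those with coordinate $c$ and position at least $p$ contribute $\sigma_p(y_c)$. Every other summand has an exponent below $2c\ell+p$.

A fixed summand $(c',p')$ contributes in this last way at most $(|y_{c',p'}|/R)\sum_{j\ge1}D^{-j}$ in absolute value, taken over all the quotients together. Therefore

$$\Phi(X)\ge\sum_c\Psi(y_c)-\frac{Y(S)}{D-1}.\tag{3}$$

For consecutive $p,p'\in P$, the difference $|z_{c,p}-z_{c,p'}|$ is at most the number of $c$-strings in which the backbone edge between these positions leaves $S$. Hence $\sum_c\mathrm{var}(y_c)\le b(S)$.

All but at most $b(S)$ bricks have either all or none of their beads held by $S$, and a brick contains at most two $c$-strings. So for every $c$ and $p\in P$,

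$$\Bigl|\frac{y_{c,p}}R-\frac12\Bigl(\sum_i\lambda_i^Sa_{i,c}-\tau_c\Bigr)\Bigr|\le\frac{2\,b(S)}R .$$

Applying Lemma 7 to each $y_c$ gives

$$\sum_c\Psi(y_c)\ge\frac\ell8\,\mathrm{def}(\lambda^S)-\frac{m\,b(S)}{4R}-\frac{16\,b(S)}B-\frac{3mB}D.$$

The claim follows from (3) and $R\ge Bm$. ■

Together, the two claims give

$$\frac\ell8\,\mathrm{def}(\lambda^S)\le\frac{20\,b(S)}B+\frac{3mB}D+\frac{F(S)+Y(S)}{D-1}.\tag{4}$$

We sum (4) over $S\in\Pi$. Every item has $\sum_S\lambda_i^S=1$, so by Lemma 6 the left side sums to at least $\eta km/8$.

For the right side, recall that $\sum_i(a_{i,c}+2f_{i,c})=k\tau_c\le2k$. Each pair $(c,p)$ thus has at most $k$ filler beads and at most $kR$ brick beads in the whole tree. Since $|y_{c,p}|\le z_{c,p}+R$, we get $\sum_SF(S)\le km$ and $\sum_SY(S)\le2km$. Using $1/(D-1)\le B/D$ and (2),

$$\frac{\eta km}8\le\frac{40\,\mathrm{cost}(\Pi)}B+\frac{6kmB}D\le\frac{40\,\mathrm{cost}(\Pi)}B+\frac{\eta km}{16}.$$

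Hence $\mathrm{cost}(\Pi)\ge\eta Bkm/640$. ■

### 3.4 Running Time and Approximation Ratio

We have $s\le R\,D^{2m}$, and both $k$ and $R$ are at most $D^m$. So $n\le D^{4m}$, which gives

$$m\ge\frac{\log_Bn}{4w}\ge\frac{\log_\Delta n}{4w}.\tag{5}$$

For fixed $\Delta$ we have $d=O(\log k)$, $R=O(d\log d)$ and $\ell=O(\log\log k)$. The tree therefore has $k^{O(\log\log k)}$ vertices, and it can be constructed deterministically within the same time bound.

For completeness we prove the matching upper bound. For $\varepsilon=0$ it is MacGregor's bound [Mac78], and the general case only requires stopping early.

**Lemma 11** *Let $0\le\varepsilon\le1$ and $M=\min\{2n/k,\,2/\varepsilon\}$, where $2/0=\infty$. In a tree of maximum degree at most $\Delta$, one can find in time polynomial in $n$ a $(k,1+\varepsilon)$-balanced partitioning of cost at most $\Delta(1+\log_\Delta M)\cdot\mathrm{cost}(\mathrm{OPT}_k)$.*

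**Proof.** Root the tree, and put $s=n/k$ and $x=\lfloor(1+\varepsilon)s\rfloor$. While more than $x$ vertices remain, we fill a new part of capacity $x$ in rounds, until it has at least $s$ vertices.

Let $u$ be the unused capacity at the start of a round. Then $u\ge x-s+1\ge\max\{1,\varepsilon s\}$, and the remaining tree has more than $u$ vertices. Choose a lowest vertex whose subtree has more than $u$ vertices. Move its child subtrees into the part in order of decreasing size, stopping at the first that does not fit.

Suppose $j$ subtrees are moved, so that $1\le j\le\Delta$. The unused capacity is now either zero or smaller than each moved subtree. In both cases it is at most $u/(j+1)$. Over all rounds for this part except the last, the factors $j+1$ thus multiply to at most $M$. Since $j\le\Delta\log_\Delta(j+1)$, the part costs at most $\Delta(1+\log_\Delta M)$ cuts.

At most $k-1$ parts are removed, and the remaining vertices form the last part. Connectivity gives $\mathrm{cost}(\mathrm{OPT}_k)\ge k-1$. ■

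We can now state the main result.

**Theorem 12** *There is an absolute constant $\kappa>0$ such that the following holds for every fixed $\Delta\ge3$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, no polynomial time algorithm approximates $(k,1)$-balanced partitioning within $\kappa\Delta\log_\Delta n$ on unweighted trees of maximum degree at most $\Delta$. A ratio of $O(\Delta\log_\Delta n)$ is achievable in polynomial time.*

**Proof.** Put $\kappa=\eta/(20480\,w)$. By Lemma 8, inequality (5) and $B\ge\Delta/2$, a $\gamma$-deficient system yields a tree with optimum at least $4k\cdot\kappa\Delta\log_\Delta n$. A perfect system yields a tree with optimum less than $4k$. An algorithm with the stated ratio would thus decide the problem of Lemma 3 in time $k^{O(\log\log k)}$. The upper bound is Lemma 11 with $\varepsilon=0$. ■

**Corollary 13** *Fix $\Delta\ge3$. Consider algorithms that, given a tree of maximum degree at most $\Delta$ and $0<\varepsilon\le1/\Delta$, return a $(k,1+\varepsilon)$-balanced partitioning in time polynomial in $n$ and $1/\varepsilon$. One such algorithm has ratio $O(\Delta\log_\Delta(1/\varepsilon))$ relative to $\mathrm{OPT}_k$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, none has ratio at most $\kappa\Delta\log_\Delta(1/\varepsilon)$ for all such $\varepsilon$.*

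**Proof.** The upper bound is Lemma 11. For the lower bound, take $\varepsilon=1/n$. This forces exact balance, so Theorem 12 applies. ■

## 4 Conclusions

On bounded-degree trees, any constant imbalance allows ratio one in polynomial time [FF15]. We have shown that exact balance costs a factor $\Theta(\Delta\log_\Delta n)$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. Under this assumption, greedily cutting off one part at a time is optimal up to a constant factor.

Under P ≠ NP alone, a factor of $\log\log n$ remains between our lower bound and the upper bound. The tight reduction is slightly superpolynomial because it spends $\Theta(\log\log k)$ digits on each bit of an item's name. We do not know whether this can be avoided. It would also be interesting to determine the best ratio when $k$ is much larger than the part size $n/k$, a range that our constructions do not reach.
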